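\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\def\rmG{{\mathbf{G}}}\def\rmH{{\mathbf{H}}}\def\rmI{{\mathbf{I}}}
\def\rmM{{\mathbf{M}}}\def\rmO{{\mathbf{O}}}\def\rmS{{\mathbf{S}}}
\def\rmU{{\mathbf{U}}}\def\rmX{{\mathbf{X}}}
\def\vzero{{\bm{0}}}\def\vmu{{\bm{\mu}}}\def\vb{{\bm{b}}}\def\ve{{\bm{e}}}
\def\vg{{\bm{g}}}\def\vr{{\bm{r}}}\def\vt{{\bm{t}}}\def\vu{{\bm{u}}}
\def\vv{{\bm{v}}}\def\vw{{\bm{w}}}\def\vx{{\bm{x}}}\def\vz{{\bm{z}}}
\def\gC{{\mathcal{C}}}\def\gN{{\mathcal{N}}}\def\gO{{\mathcal{O}}}
\def\sR{{\mathbb{R}}}
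\newcommand{\E}{\mathbb{E}}
\newcommand{\asto}{\xrightarrow{\text{a.s.}}}
\newcommand{\toind}{\xrightarrow{\mathcal{D}}}

\title{High-dimensional Learning with Noisy Labels:\\ An Elementary Proof of Gaussianity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the main theorem of \citet{elfirdoussi2024}. The theorem describes the Gaussian limit of the decision function of a ridge classifier trained on a Gaussian mixture with noisy labels, when the dimension $p$ grows in proportion to the sample size $n$. We obtain the limiting mean and variance from a single quadratic polynomial in one variable. Its minimizer gives the mean, and the derivative of its minimum in the regularization parameter gives the variance. The only probabilistic tools are the rotation invariance of the Gaussian distribution and the law of large numbers. The proof also shows that the limit holds almost surely, conditionally on the training set.
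\end{abstract}

\section{Introduction}

A correction for label noise that works well with few features can work poorly with many. \citet{elfirdoussi2024} made this precise for their \textit{Labels-Perturbed Classifier (LPC)}, a family of ridge classifiers that contains the unbiased method of \citet{natarajan2018}. Their main theorem states that the decision function of LPC is asymptotically Gaussian, with explicit mean and variance. Their formulas for the test accuracy and their optimal choice of parameters both follow from it.

In this paper, we prove that theorem without invoking any result of random matrix theory (RMT). We study the minimum of the training loss rather than the formula for its minimizer. In a suitable basis, one feature carries all the signal and the others are pure noise. Fitting the noise features multiplies the squared residual by a factor which does not asymptotically depend on the residual, and a scalar recursion identifies this factor. What remains is a ridge regression with one feature, from which both parameters of the Gaussian limit can be read.

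Section~\ref{sec_related} reviews earlier methods and credits the ideas we use. Section~\ref{sec_setting} sets up the model and the tools. Section~\ref{sec_main} states the theorem and outlines the argument, and Section~\ref{sec_conclusion} concludes. The complete proof is in Appendices~\ref{app_lemmas} and~\ref{app_analysis}.

\section{Related work}\label{sec_related}

Several methods give exact asymptotics for linear classifiers when $p$ and $n$ are proportional. \textit{Resolvent Approaches:} \citet{elfirdoussi2024} start from a deterministic equivalent of the resolvent, taken from \citet{louart2018}. They derive a second equivalent for products of two resolvents, and then compute two moments of the decision function by removing one or two samples at a time. \citet{dobriban2018} and \citet{hastie2022} analyze ridge methods through the Marchenko--Pastur theorem and its extensions. \textit{Leave-one-out Approaches:} \citet{elkaroui2013} and \citet{mai2019} treat general convex losses. \textit{Gaussian Comparison Approaches:} \citet{mignacco2020} apply Gordon's min-max inequalities to a two-class mixture, and \citet{akhtiamov2023} apply the convex Gaussian min-max theorem to least squares with symmetrically corrupted labels. These methods reach models that ours does not, at the price of a substantial general theorem or perturbation analysis.

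Our argument combines known ideas. Like \citet{mignacco2020}, we reduce the test distribution to the norm of the weights and their overlap with the class mean, and we study a partially minimized training loss. The recursion in Lemma~\ref{lem_noise} is the bidiagonalization of Gaussian matrices \citep{silverstein1985,dumitriu2002}, written for a ridge cost. The conclusion of that lemma is a known form of the Marchenko--Pastur law. The closest derivation is that of \citet{trinh2016}, who obtains the limiting spectral measure from the entries of the bidiagonal model; see also \citet{deift2019} for an application of this model to linear systems. Differentiation in the regularization parameter is a standard device for resolvents \citep{dobriban2018,hastie2022}, and our justification of it is the classical argument for derivatives of convex functions \citep[cf.][Theorem~25.7]{rockafellar1970}. Our contribution is to arrange these ideas into a proof of the LPC theorem that assumes none of the results just cited.

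\section{Problem setting and Background}\label{sec_setting}

\subsection{Binary classification with noisy labels}

The training matrix $\rmX=[\vx_1,\dots,\vx_n]\in\sR^{p\times n}$ has columns
\begin{align}\label{eq_model}
\vx_i=y_i\vmu+\vz_i,\qquad \vz_i\sim\gN(\vzero,\rmI_p)\ \text{i.i.d.},
\end{align}
where $\vmu$ is deterministic and $y_i=(-1)^a$ for a sample of class $\gC_a$, $a\in\{1,2\}$. The true labels $y_i$ may be deterministic or i.i.d. The observed labels $\tilde y_i$ result from independent flips, with probability $\varepsilon_+$ when $y_i=+1$ and $\varepsilon_-$ when $y_i=-1$, where $\varepsilon_++\varepsilon_-<1$. Labels and flips are independent of the $\vz_i$.

\paragraph{The classifier}
Fix $\gamma>0$ and real parameters $\rho_\pm$ with $\rho_++\rho_-\neq1$, and put
\begin{align*}
\beta=\frac{1}{1-\rho_+-\rho_-},\qquad \lambda_+=\beta(1-\rho_-+\rho_+),\qquad \lambda_-=\beta(1-\rho_++\rho_-).
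\end{align*}
Define the targets $t_i=\lambda_+$ if $\tilde y_i=+1$ and $t_i=-\lambda_-$ if $\tilde y_i=-1$. The LPC is
\begin{align}\label{eq_lpc}
\vw_\rho=\frac1n\Big(\frac1n\rmX\rmX^\top+\gamma\rmI_p\Big)^{-1}\rmX\vt,
\end{align}
which is the unique minimizer of
\begin{align*}
J_\gamma(\vw)=\frac1n\|\vt-\rmX^\top\vw\|^2+\gamma\|\vw\|^2.
\end{align*}

\subsection{Probabilistic Background}

We call a matrix \textit{standard Gaussian} if its entries are i.i.d.\ $\gN(0,1)$. We use two facts.
\begin{itemize}
\item \textit{Rotation invariance:} multiplying a standard Gaussian matrix by a fixed orthogonal matrix preserves its law.
\item \textit{Law of large numbers:} suppose that, for each $n$, the variables $\xi_1,\dots,\xi_N$ are independent, with $N=\gO(n)$ and uniformly bounded fourth moments. Then $\frac1n\sum_i(\xi_i-\E\xi_i)\asto0$. Indeed, this average has fourth moment $\gO(n^{-2})$, which is summable.
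\end{itemize}
The second fact requires no relation between the variables for different $n$. The same is therefore true of every almost sure limit below. The proof is organized around the following quantity.

\begin{definition}[Ridge cost]
Given $n$ and $\gamma$, the cost of fitting $\vr\in\sR^k$ with the columns of $\rmG\in\sR^{k\times l}$ is
\begin{align*}
F(\rmG,\vr)=\min_{\vv\in\sR^l}\big\{\|\vr-\rmG\vv\|^2+n\gamma\|\vv\|^2\big\}.
\end{align*}
\end{definition}

\section{Main Results}\label{sec_main}

\subsection{Asymptotic Behavior of LPC}

We work under the hypotheses of \citet{elfirdoussi2024}, writing $n_a$ for the number of training samples in $\gC_a$.

\begin{assumption}[Growth Rates]\label{assum}
As $n\to\infty$:
\begin{center}
1) $p/n\to\eta\in(0,\infty)$,\qquad 2) $n_a/n\to\pi_a\in(0,1)$,\qquad 3) $s:=\|\vmu\|=\gO(1)$.
\end{center}
\end{assumption}

Let $\delta=\delta(\gamma)$ be the positive solution of
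\begin{align}\label{eq_delta}
\eta=\gamma\delta+\frac{\delta}{1+\delta},\qquad\text{that is,}\qquad
\delta=\frac{\eta-\gamma-1+\sqrt{(\eta-\gamma-1)^2+4\eta\gamma}}{2\gamma},
\end{align}
and set
\begin{align*}
h&=1-\frac{\eta}{(1+\gamma(1+\delta))^2},\qquad D=s^2+1+\gamma(1+\delta),\\
c&=\pi_1(\lambda_--2\beta\varepsilon_-)+\pi_2(\lambda_+-2\beta\varepsilon_+),\\
q&=\pi_1\big(4\beta^2\varepsilon_-(\rho_+-\rho_-)+\lambda_-^2\big)+\pi_2\big(4\beta^2\varepsilon_+(\rho_--\rho_+)+\lambda_+^2\big).
\end{align*}
The next statement is Theorem~4.2 of \citet{elfirdoussi2024}, with the almost sure conclusions added.

\begin{theorem}[Gaussianity of LPC]\label{thm_main}
Define
\begin{align*}
m_\rho=\frac{c\,s^2}{D},\qquad
\nu_\rho=\frac{c^2s^2}{hD}\left(\frac{s^2+1}{D}-2(1-h)\right)+\frac{1-h}{h}\,q.
\end{align*}
Under Assumption~\ref{assum}, the quantity $\nu_\rho-m_\rho^2$ is positive and bounded away from zero, and
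\begin{align}\label{eq_two_limits}
\vw_\rho^\top\vmu-m_\rho\asto0,\qquad \|\vw_\rho\|^2-(\nu_\rho-m_\rho^2)\asto0.
\end{align}
If $\vx$ is drawn from $\gC_a$ independently of the training set, then
\begin{align}\label{eq_gaussian}
\vw_\rho^\top\vx\ \toind\ \gN\big((-1)^am_\rho,\ \nu_\rho-m_\rho^2\big).
\end{align}
This convergence also holds conditionally on the training set, almost surely.
\end{theorem}

Since $s$ need not converge, $m_\rho$ and $\nu_\rho$ may vary with $n$. We read \eqref{eq_gaussian} as the convergence of $(\vw_\rho^\top\vx-(-1)^am_\rho)/(\nu_\rho-m_\rho^2)^{1/2}$ to $\gN(0,1)$, which is the usual meaning when $s$ converges.

\begin{remark}[On the definition of $h$]
We use the value of $h$ derived in Appendix~B.3 of \citet{elfirdoussi2024}. Their equation~(4) has the denominator $1+\gamma(1+\delta)^2$, which is a misprint. To see this, take $\vmu=\vzero$, $\rho_\pm=0$, $\gamma=1$ and $\eta=\frac32$, so that $\delta=1$. The misprinted value gives the variance $\frac37$, whereas \eqref{eq_lpc} and the inequality $\sigma/(1+\sigma^2)\le\frac12$ force $\|\vw_\rho\|^2\le\frac14$. The correct variance is $\frac15$.
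\end{remark}

The almost sure limits in Proposition~4.3 of the same paper follow directly from \eqref{eq_two_limits}.

\begin{proposition}[Asymptotic test accuracy \& risk]\label{prop_accuracy}
For an independent test sample $\vx$ with true label $y$, let $\mathcal A=\mathbb P(y\,\vw_\rho^\top\vx>0\mid\vw_\rho)$ and $\mathcal R=\E[(\vw_\rho^\top\vx-y)^2\mid\vw_\rho]$. Let $\Phi$ be the standard normal distribution function. Under Assumption~\ref{assum},
\begin{align*}
\mathcal A-\Phi\big((\nu_\rho-m_\rho^2)^{-\frac12}m_\rho\big)\asto0,\qquad
\mathcal R-(1-2m_\rho+\nu_\rho)\asto0.
\end{align*}
\end{proposition}

\subsection{Outline of the proof}

Let $\alpha$ be the coordinate of $\vw$ along $\vmu$. Used alone, this coordinate leaves a mean squared residual close to $R(\alpha)=q-2cs\alpha+(1+s^2)\alpha^2$. The other $p-1$ features are Gaussian noise independent of that residual, and fitting them divides the cost by $1+\delta$. The training loss, minimized over those $p-1$ coordinates, thus approaches
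\begin{align*}
\boxed{P(\alpha,\gamma)=\frac{R(\alpha)}{1+\delta(\gamma)}+\gamma\alpha^2.}
\end{align*}
The minimizer is $\alpha_*=cs/D$, which gives $m_\rho=s\alpha_*$. Since $\gamma$ multiplies $\|\vw\|^2$ in the loss, the limit of $\|\vw_\rho\|^2$ is $\partial_\gamma P(\alpha_*,\gamma)=\alpha_*^2+\frac{1-h}{h}R(\alpha_*)$, which equals $\nu_\rho-m_\rho^2$. Finally, given $\vw_\rho$, the decision function is exactly Gaussian with mean $\pm\vw_\rho^\top\vmu$ and variance $\|\vw_\rho\|^2$.

\begin{remark}[On what is simplified]
Even for isotropic data, the original derivation needs two deterministic equivalents and an expansion over pairs of samples. Here a scalar contraction replaces the first equivalent, and one derivative replaces both the second equivalent and the expansion. Moreover, a moment computation must be supplemented by the concentration of $\vw_\rho^\top\vmu$ and $\|\vw_\rho\|^2$ before it yields Gaussianity. Our limits are almost sure from the start, so this step disappears. Compared with the Gaussian comparison approach, we need neither Gordon's inequalities nor an auxiliary saddle point problem. The only limit we take of the training loss is a pointwise limit of quadratic polynomials.
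\end{remark}

\section{Conclusion \& future directions}\label{sec_conclusion}

We derived the Gaussian limit of LPC, under its original hypotheses, from rotation invariance and the law of large numbers. The label noise enters the argument only through the two averages $c$ and $q$.

The proof relies on the isotropic Gaussian model in which the main theorem is stated. We do not treat the separate extension to general class covariances given in the appendix of \citet{elfirdoussi2024}, and it would be interesting to find an equally short argument for it. For non-Gaussian data, the decision function need not be asymptotically Gaussian; see \citet{yaakoubi2026}.

\appendix
\newpage
\section*{Appendix}

Section~\ref{app_lemmas} computes the cost of fitting a vector with pure noise. Section~\ref{app_analysis} deduces Theorem~\ref{thm_main} and Proposition~\ref{prop_accuracy}. Section~\ref{app_zero} is a complement on the endpoint $\gamma=0$ and is not used elsewhere.

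\section{Useful lemmas}\label{app_lemmas}

We write $\ve_1$ for the first coordinate vector in any dimension.

\begin{lemma}[Identities for the ridge cost]\label{lem_cost}
Let $\rmG\in\sR^{k\times l}$ and $\vr\in\sR^k$.
\begin{enumerate}
\item[(i)] $F(\rmG,\vr)=\vr^\top\rmM^{-1}\vr$, where $\rmM=\rmI_k+\rmG\rmG^\top/(n\gamma)$.
\item[(ii)] If $\vg^\top$ is the first row of $\rmG$ and $\rmH$ consists of the other rows, then
\begin{align*}
\frac{1}{F(\rmG,\ve_1)}=1+\frac{F(\rmH^\top,\vg)}{n\gamma}.
\end{align*}
\item[(iii)] If $\rmG$ is standard Gaussian and $\vr$ is independent of $\rmG$, then $F(\rmG,\vr)=\|\vr\|^2F(\rmG',\ve_1)$ for some standard Gaussian matrix $\rmG'$ of the same size.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) At the minimizer $\vv$, the residual $\vb=\vr-\rmG\vv$ satisfies $n\gamma\vv=\rmG^\top\vb$. Hence $\vr=\rmM\vb$, and the cost is $\vb^\top\rmM\vb=\vr^\top\rmM^{-1}\vr$.

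(ii) By Cauchy--Schwarz, $1/(\ve_1^\top\rmM^{-1}\ve_1)$ is the minimum of $\vb^\top\rmM\vb$ subject to $b_1=1$. For $\vb=(1,-\vv)$ we have $\vb^\top\rmM\vb=1+\|\vv\|^2+\|\vg-\rmH^\top\vv\|^2/(n\gamma)$. Now minimize over $\vv$.

(iii) Let $\rmO$ be the reflection exchanging $\vr$ and $\|\vr\|\ve_1$, or the identity if these coincide. Then $F(\rmG,\vr)=F(\rmO\rmG,\rmO\vr)=\|\vr\|^2F(\rmO\rmG,\ve_1)$. The matrix $\rmG'=\rmO\rmG$ is standard Gaussian conditionally on $\vr$, hence also unconditionally.
\end{proof}

\begin{lemma}[Fitting with pure noise]\label{lem_noise}
For each $n$, let $\rmG_0$ be an $n\times(p-1)$ standard Gaussian matrix, where $p/n\to\eta\in(0,\infty)$. Then $F(\rmG_0,\ve_1)\asto1/(1+\delta)$.
\end{lemma}

\begin{proof}
Put $d(\rmG)=1/F(\rmG,\ve_1)-1\ge0$. If $\rmG$ is $k\times l$ standard Gaussian, parts (ii) and (iii) of Lemma~\ref{lem_cost} give
\begin{align*}
d(\rmG)=\frac{\|\vg\|^2/n}{\gamma\,(1+d(\rmG'))},
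\end{align*}
where $\|\vg\|^2\sim\chi^2_l$ and $\rmG'$ is $l\times(k-1)$ standard Gaussian. Two applications of this identity lower both dimensions by one. Starting from $\rmG_0$, we thus obtain, for each fixed $j\ge1$ and all large $n$, a standard Gaussian matrix $\rmG_j$ of size $(n-j)\times(p-1-j)$. The numbers $d_j=d(\rmG_j)$ satisfy
\begin{align}\label{eq_recursion}
d_{j-1}=\frac{A_j}{\gamma+B_j/(1+d_j)},\qquad nA_j\sim\chi^2_{p-j},\quad nB_j\sim\chi^2_{n-j}.
\end{align}
By the law of large numbers, almost surely $A_j\to\eta$ and $B_j\to1$ for every $j$. We work on this event.

Let $f(x)=\eta/(\gamma+1/(1+x))$. By \eqref{eq_recursion},
\begin{align*}
|d_{j-1}-f(d_j)|\le\frac{|A_j-\eta|}{\gamma}+\frac{\eta\,|B_j-1|}{\gamma^2}\longrightarrow0.
\end{align*}
Equation \eqref{eq_delta} says that $f(\delta)=\delta$, or equivalently that $\theta:=\frac{\eta}{1+\gamma(1+\delta)}$ equals $\frac{\delta}{1+\delta}$. In particular $\theta<1$, and for $x\ge0$,
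\begin{align*}
|f(x)-\delta|=\frac{\eta\,|x-\delta|}{(1+\gamma(1+x))(1+\gamma(1+\delta))}\le\theta\,|x-\delta|.
\end{align*}
Hence $\Delta_j=\limsup_n|d_j-\delta|$ satisfies $\Delta_{j-1}\le\theta\Delta_j$. Also $\Delta_j\le\delta+\eta/\gamma$, because $0\le d_j\le A_{j+1}/\gamma$. So $\Delta_0\le\theta^j(\delta+\eta/\gamma)$ for every $j$, which gives $d_0\to\delta$.
\end{proof}

\section{Analysis of the Labels-Perturbed Classifier}\label{app_analysis}

By rotation invariance we may take $\vmu=s\ve_1$. Then $\rmX^\top=[\vu,\rmG]$, where $u_i=sy_i+z_{i1}$ and $\rmG$ is an $n\times(p-1)$ standard Gaussian matrix independent of $(\vu,\vt)$. Write $\vw=(\alpha,\vv)$ and minimize over $\vv\in\sR^{p-1}$:
\begin{align*}
P_n(\alpha,\gamma):=\min_{\vv}J_\gamma(\alpha,\vv)=\frac1nF(\rmG,\vt-\alpha\vu)+\gamma\alpha^2.
\end{align*}
Since $\lambda_++\lambda_-=2\beta$ and $\lambda_+^2-\lambda_-^2=4\beta^2(\rho_+-\rho_-)$, we have
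\begin{align*}
\E[y_it_i\mid y_i=\pm1]&=(1-\varepsilon_\pm)\lambda_\pm-\varepsilon_\pm\lambda_\mp=\lambda_\pm-2\beta\varepsilon_\pm,\\
\E[t_i^2\mid y_i=\pm1]&=(1-\varepsilon_\pm)\lambda_\pm^2+\varepsilon_\pm\lambda_\mp^2=\lambda_\pm^2+4\beta^2\varepsilon_\pm(\rho_\mp-\rho_\pm).
\end{align*}
Averaging over the classes with weights $\pi_1,\pi_2$ gives $c$ and $q$ respectively. For fixed $\alpha$, the law of large numbers therefore yields
\begin{align*}
\frac1n\|\vt-\alpha\vu\|^2-R(\alpha)\asto0,\qquad R(\alpha)=q-2cs\alpha+(1+s^2)\alpha^2.
\end{align*}
Apply Lemma~\ref{lem_cost}(iii) with $\vr=\vt-\alpha\vu$, and then Lemma~\ref{lem_noise} to the resulting matrix $\rmG'$. For each fixed $\alpha\in\sR$ and $\gamma>0$ we get
\begin{align}\label{eq_profile}
P_n(\alpha,\gamma)-P(\alpha,\gamma)\asto0,\qquad
P(\alpha,\gamma)=\frac{R(\alpha)}{1+\delta}+\gamma\alpha^2=\frac{q-2cs\alpha+D\alpha^2}{1+\delta}.
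\end{align}

The rest of the proof of \eqref{eq_two_limits} is deterministic. Fix an outcome for which \eqref{eq_profile} holds at $\alpha\in\{-1,0,1\}$, both for the given $\gamma$ and for every positive rational value of the regularization parameter. Such outcomes have probability one. Since $s$ is bounded, it suffices to prove \eqref{eq_two_limits} along each subsequence on which $s$ converges. All our formulas are continuous in $s$, so in the next two subsections we pass to such a subsequence and replace $s$ by its limit in them.

\subsection{Test Expectation}

By Lemma~\ref{lem_cost}(i), $P_n(\cdot,\gamma)$ is a quadratic polynomial. Its values at three points converge, so its coefficients converge to those of $P(\cdot,\gamma)$, whose leading coefficient is positive. Its minimizer and its minimum therefore converge too. The minimizer is the first coordinate of $\vw_\rho$, and it tends to $\alpha_*=cs/D$. Hence
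\begin{align*}
\vw_\rho^\top\vmu\longrightarrow s\alpha_*=m_\rho.
\end{align*}
For the minimum we obtain
\begin{align*}
L_n(\gamma):=\min_{\vw}J_\gamma(\vw)\longrightarrow L(\gamma):=P(\alpha_*(\gamma),\gamma),
\end{align*}
and likewise $L_n(\gamma')\to L(\gamma')$ for every rational $\gamma'>0$.

\subsection{Test Variance}

Using $\vw_\rho$ as a candidate in the problem with parameter $\gamma'$ gives
\begin{align*}
L_n(\gamma')\le J_{\gamma'}(\vw_\rho)=L_n(\gamma)+(\gamma'-\gamma)\|\vw_\rho\|^2.
\end{align*}
The sequence $\|\vw_\rho\|^2\le L_n(\gamma)/\gamma$ is bounded, and each of its limit points $V$ satisfies $L(\gamma')-L(\gamma)\le(\gamma'-\gamma)V$ for all rational $\gamma'>0$. The function $L$ is smooth by its formula. Letting $\gamma'\to\gamma$ from both sides gives $V=L'(\gamma)$, so $\|\vw_\rho\|^2\to L'(\gamma)$.

It remains to compute this derivative. Substituting \eqref{eq_delta} into the definition of $h$, and differentiating \eqref{eq_delta} in $\gamma$, we find respectively
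\begin{align*}
1-h=\frac{\delta}{\delta+1+\gamma(1+\delta)^2},\qquad
\frac{d}{d\gamma}\,\frac{1}{1+\delta}=\frac{\delta}{1+\gamma(1+\delta)^2}=\frac{1-h}{h}>0.
\end{align*}
Since $\partial_\alpha P$ vanishes at $\alpha_*$, the chain rule gives
\begin{align}\label{eq_variance}
L'(\gamma)=\partial_\gamma P(\alpha_*,\gamma)=\alpha_*^2+\frac{1-h}{h}\,R(\alpha_*).
\end{align}
Adding $m_\rho^2=s^2\alpha_*^2$ and inserting $\alpha_*=cs/D$,
\begin{align*}
m_\rho^2+L'(\gamma)=\frac{(1+s^2)\alpha_*^2-2(1-h)\,cs\alpha_*}{h}+\frac{1-h}{h}\,q=\nu_\rho.
\end{align*}
This proves \eqref{eq_two_limits}.

\subsection{Gaussianity}

We first check that the variance does not degenerate. Jensen's inequality gives $c^2\le q$, so $R(\alpha)\ge q-c^2s^2/(1+s^2)\ge q/(1+s^2)$ for all $\alpha$. Moreover $q\ge\pi_1(1-\varepsilon_-)\lambda_-^2+\pi_2(1-\varepsilon_+)\lambda_+^2>0$, since $\lambda_++\lambda_-\ne0$. For every $s$, the right side of \eqref{eq_variance} equals $\nu_\rho-m_\rho^2$, which is therefore bounded below by a positive constant.

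A test sample from $\gC_a$ is $\vx=(-1)^a\vmu+\vz$, with $\vz\sim\gN(\vzero,\rmI_p)$ independent of the training set. Conditionally on the training set, we thus have exactly
\begin{align}\label{eq_conditional}
\vw_\rho^\top\vx\sim\gN\big((-1)^a\vw_\rho^\top\vmu,\ \|\vw_\rho\|^2\big).
\end{align}
Together with \eqref{eq_two_limits}, this proves the conditional form of \eqref{eq_gaussian}. The unconditional form follows by dominated convergence, and Theorem~\ref{thm_main} is proved. \qed

\begin{proof}[Proof of Proposition~\ref{prop_accuracy}]
By \eqref{eq_conditional}, we have $\mathcal R=(1-\vw_\rho^\top\vmu)^2+\|\vw_\rho\|^2$, and $\mathcal A=\Phi(\vw_\rho^\top\vmu/\|\vw_\rho\|)$ whenever $\vw_\rho\ne\vzero$. Now apply \eqref{eq_two_limits}.
\end{proof}

\section{The unregularized endpoint}\label{app_zero}

The explicit formula for $\delta$ requires $\gamma>0$. When $\eta<1$, the constants extend continuously to $\gamma=0$, with $\delta=\eta/(1-\eta)$ and $h=1-\eta$, and Theorem~\ref{thm_main} extends with them. There is no such statement for $\eta>1$, where the inverse in \eqref{eq_lpc} does not exist at $\gamma=0$, or for $\eta=1$, where $h\to0$.

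For this complement only, we use a published bound \citep[Theorem~II.13]{davidson2001}: if $k\ge l$ and $\tau>0$, the least singular value of a $k\times l$ standard Gaussian matrix is below $\sqrt k-\sqrt l-\tau$ with probability at most $e^{-\tau^2/2}$.

Let $\eta<1$, and let $\rmU\in\sR^{n\times(n-1)}$ have orthonormal columns orthogonal to $(y_1,\dots,y_n)$. Then $\rmX\rmU$ is standard Gaussian, and $\rmS:=\rmX\rmX^\top/n\succeq(\rmX\rmU)(\rmX\rmU)^\top/n$. The bound and the Borel--Cantelli lemma give $\limsup_n\|\rmS^{-1}\|\le(1-\sqrt\eta)^{-2}$ almost surely. Showing the dependence on $\gamma$, we have $\rmS\vw_\rho(0)=(\rmS+\gamma\rmI_p)\vw_\rho(\gamma)$, so
\begin{align*}
\|\vw_\rho(0)-\vw_\rho(\gamma)\|\le\gamma\,\|\rmS^{-1}\|\,\|\vw_\rho(\gamma)\|.
\end{align*}
Let $n\to\infty$, and then $\gamma\downarrow0$ along the rationals. Since $m_\rho$ and $\nu_\rho$ are continuous at $\gamma=0$, uniformly for bounded $s$, this gives \eqref{eq_two_limits} at $\gamma=0$. Gaussianity follows from \eqref{eq_conditional} as before.

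\end{document}
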